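\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{A}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\PARIS}{\texttt{PARIS}}
\newcommand{\PPG}{\texttt{PPG}}

\title{A short proof of the bias and MSE bounds for {\PARIS} particle Gibbs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in non-linear state-space models often requires the smoothed expectation of an additive functional. The {\PARIS} particle Gibbs (\PPG) sampler estimates it by running a particle smoother inside a conditional particle filter. The main theorem of Cardoso, Janati El Idrissi, Le Corff, Moulines and Olsson (2023) bounds the bias and the mean-squared error (MSE) of the resulting roll-out estimator. We give a short, self-contained proof of that theorem. Both bounds come from one minorisation, for the joint law of $p$ paths drawn from the output of a {\PPG} iteration: $p=1$ gives the bias and $p=2$ the second moment. The minorisation follows from a change of measure and Jensen's inequality, along the lines of Andrieu, Lee and Vihola's treatment of a single path. The proof also gives explicit constants, linear in the time horizon, and requires no burn-in.
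\end{abstract}

\section{Introduction}

\emph{Particle smoothers} approximate the law $\eta_{0:t}$ of the hidden trajectory of a \emph{hidden Markov model} given the observations. In likelihood-based learning, the quantity of interest is typically the integral $\eta_{0:t}h_t$ of an \emph{additive functional}
\begin{equation}\label{eq:additive}
h_t(x_{0:t}) \coloneqq \sum_{s=0}^{t-1}\tilde h_s(x_s,x_{s+1}).
\end{equation}
The {\PARIS} algorithm \cite{OW} estimates this integral online with $N$ particles, but the estimate is biased. To reduce the bias, \cite{CJLMO,CMO} combine {\PARIS} with the particle Gibbs sampler \cite{ADH,Whiteley}. Theorem~1 of \cite{CJLMO} concerns the average of iterations $k_0+1,\dots,k$ of the combined algorithm, the {\PPG}. Under strong mixing, it bounds the MSE by a multiple of $1/(N(k-k_0))$, and the bias by a multiple of the same quantity times a factor that decays geometrically in $k_0$.

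The proof in \cite{CJLMO}, like the one in the companion paper \cite{CMO}, passes through an auxiliary Feynman--Kac model that depends on the conditioning path. An exponential concentration inequality around this model is proved by induction on time. It is integrated into moment bounds, which feed a second induction for the bias. A perturbation theorem of \cite{GLO} then leads back to the original model. Unbiasedness at stationarity takes a further induction, and the rate of ergodicity is imported from \cite{DJ}. We know of no other proof of the theorem.

In this paper, we replace these steps by one inequality. An iteration of the {\PPG} returns the integral of $h_t$ against a random probability measure $\hat\eta$ on paths. We show that, whatever the conditioning path $z$,
\begin{equation}\label{eq:intro}
\E_z[\hat\eta^{\otimes p}] \ge \Big(1-\frac{p(p+1)t\rho_t}{N}\Big)\,\eta_{0:t}^{\otimes p},
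\end{equation}
where $\rho_t$ is the strong mixing constant. For $p=1$, the left-hand side is the transition kernel of the sampler, so \eqref{eq:intro} is a Doeblin condition with a contraction rate of order $1/N$. The factor $1/N$ in the bias is then just one more power of this rate. For $p=2$, the two sides differ by a nonnegative measure with mass of order $1/N$, and this bounds the second moment. No result on particle methods is used without proof.

The closest earlier argument is the doubly conditional particle filter of \cite{ALV}. Combined with Jensen's inequality, it gives the analogue of the case $p=1$ for particle Gibbs with ancestor tracing. Essentially the same minorisation was found independently in \cite{LDM}, where its validity under backward sampling is also noted. Our Lemma~\ref{lem:freeze} is the backward-sampling form of \cite[Lemma~5]{ALV} with any number of frozen paths, and Lemma~\ref{lem:L} extends the accompanying estimate. With no frozen path, Lemma~\ref{lem:freeze} is the extended-target identity of \cite{ADH}, or the duality formula of \cite{DKP}. The description of {\PARIS} by random backward matrices appears in \cite{DC}. Pairs of disjoint lineages are a familiar tool for the second moments of unconditional filters; see \cite{CDG,LW} and, for backward weights, \cite{JLP}. Our contribution is the observation that the argument of \cite{ALV}, with one more frozen path, controls the second moment of the conditional {\PARIS} estimator, and that the entire theorem follows.

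Section~\ref{sec:background} sets up the model and the particle algorithms. Section~\ref{sec:ppg} defines the {\PPG} and states the theorem of \cite{CJLMO}, followed by a sharper form. Section~\ref{sec:conclusion} discusses the scope of the argument. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
We write $[N]\coloneqq\{1,\dots,N\}$ and $x_{0:t}\coloneqq(x_0,\dots,x_t)$. All functions are measurable. For a measure $\mu$, a kernel $K$ and a function $f$, we set $\mu f\coloneqq\int f\,\rmd\mu$, $Kf(x)\coloneqq\int K(x,\rmd y)f(y)$ and $\mu K\coloneqq\int\mu(\rmd x)K(x,\cdot)$. The $p$-fold product of $\mu$ is $\mu^{\otimes p}$. Finally, $\|f\|_\infty\coloneqq\sup|f|$ and $\osc(f)\coloneqq\sup f-\inf f$.

\section{Background}\label{sec:background}

\subsection{Hidden Markov models}

Fix a horizon $t\ge1$; for $t=0$ the functional \eqref{eq:additive} and its estimators vanish. The hidden chain moves through measurable spaces $\X_0,\X_1,\dots$. It has initial law $\eta_0$ and transition densities $m_s(x,y)$ with respect to $\sigma$-finite measures $\lambda_{s+1}$. The likelihood of the $s$-th observation is a function $g_s$ on $\X_s$. Put
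\[
q_s(x,y)\coloneqq g_s(x)m_s(x,y),\qquad Q_s(x,\rmd y)\coloneqq q_s(x,y)\,\lambda_{s+1}(\rmd y).
\]
The \emph{joint-smoothing distribution} on $\X\coloneqq\X_0\times\dots\times\X_t$ is
\[
\eta(\rmd x_{0:t})=\eta_{0:t}(\rmd x_{0:t})\coloneqq\frac1Z\,\eta_0(\rmd x_0)\prod_{s=0}^{t-1}Q_s(x_s,\rmd x_{s+1}),
\]
where $Z$ is the normalising constant. The terms $\tilde h_s$ in \eqref{eq:additive} are assumed to be bounded.

\subsection{Particle filters}

A \emph{cloud} is an array $\xi=(\xi_s^a)_{0\le s\le t,\,a\in[N]}$ with $\xi_s^a\in\X_s$. It determines the probability measures
\[
\mu_s\coloneqq\frac1N\sum_{a=1}^N\delta_{\xi_s^a},\qquad \Phi_0\coloneqq\eta_0,\qquad \Phi_{s+1}\coloneqq\frac{\mu_sQ_s}{\mu_sg_s}.
\]
The \emph{particle filter} builds a cloud one generation at a time: given the earlier generations, $\xi_s^1,\dots,\xi_s^N$ are independent with law $\Phi_s$.

An \emph{index path} is an element $i=i_{0:t}$ of $\I\coloneqq[N]^{t+1}$. It selects the trajectory $\xi^i\coloneqq(\xi_0^{i_0},\dots,\xi_t^{i_t})$. Two index paths $i$ and $j$ are \emph{disjoint} if $i_s\ne j_s$ for every $s$. To \emph{freeze} $i$ at $z\in\X$ means to set $\xi_s^{i_s}=z_s$ in each generation, the other particles still being drawn independently from $\Phi_s$. The \emph{conditional particle filter} with input $z$ chooses $i$ uniformly in $\I$ and freezes it at $z$.

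\subsection{Backward smoothing and the {\PARIS} algorithm}

The \emph{backward matrices} of a cloud are the stochastic matrices
\[
\Lambda_s(a,b)\coloneqq\frac{q_s(\xi_s^b,\xi_{s+1}^a)}{\sum_{c=1}^Nq_s(\xi_s^c,\xi_{s+1}^a)},\qquad 0\le s<t,\quad a,b\in[N].
\]
Fix $M\ge1$. Given the cloud, {\PARIS} draws independent indices $J_s^{a,m}\sim\Lambda_s(a,\cdot)$ for $0\le s<t$, $a\in[N]$ and $m\in[M]$. Let $\hat\Lambda_s(a,\cdot)$ be the empirical distribution of $J_s^{a,1},\dots,J_s^{a,M}$. The {\PARIS} statistics are $\beta_0^a\coloneqq0$ and
\begin{equation}\label{eq:paris}
\beta_{s+1}^a\coloneqq\sum_{b=1}^N\hat\Lambda_s(a,b)\big\{\beta_s^b+\tilde h_s(\xi_s^b,\xi_{s+1}^a)\big\}.
\end{equation}

\section{{\PARIS} particle Gibbs}\label{sec:ppg}

\subsection{The {\PPG} algorithm}

One iteration of the {\PPG} \cite[Algorithms~1 and~2]{CJLMO} acts on an input path $z\in\X$ in three steps.
\begin{enumerate}
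\item Generate a cloud $\xi$ by the conditional particle filter with input $z$.
\item Draw the indices $J_s^{a,m}$ and compute $\beta_t^1,\dots,\beta_t^N$ by \eqref{eq:paris}.
\item Draw $I_t$ uniformly in $[N]$, set $I_s\coloneqq J_s^{I_{s+1},1}$ for $s=t-1,\dots,0$, and return the path $\xi^I$.
\end{enumerate}
We write $\E_z$ for the expectation over one iteration and $K(z,\cdot)$ for the law of the returned path.

The sampler starts from a path $\zeta[0]$ with an arbitrary law $\nu$; the corresponding expectation is $\E_\nu$. Iteration $\ell\ge1$ takes $\zeta[\ell-1]$ as input and produces statistics $\beta_t^a[\ell]$ and a path $\zeta[\ell]$. For $0\le k_0<k$, the \emph{roll-out estimator} is
\[
\Pi_{(k_0,k),N}(h_t)\coloneqq\frac1{N(k-k_0)}\sum_{\ell=k_0+1}^k\sum_{a=1}^N\beta_t^a[\ell].
\]

\subsection{Bias and MSE bounds}

\begin{assumption}[strong mixing]\label{ass:mixing}
For each $s$, there are positive finite constants such that $\underline\tau_s\le g_s\le\bar\tau_s$ and $\underline\sigma_s\le m_s\le\bar\sigma_s$ everywhere.
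\end{assumption}

Set
\[
\rho=\rho_t\coloneqq\max_{0\le s\le t}\frac{\bar\tau_s\bar\sigma_s}{\underline\tau_s\underline\sigma_s}\ge1,\qquad
\kappa\coloneqq1-\frac{1-(1+5t\rho^2/2)/N}{1+4t(1+2\rho^2)/N},\qquad
H\coloneqq\sum_{s=0}^{t-1}\|\tilde h_s\|_\infty.
\]

\begin{theorem}[{\cite[Theorem~1]{CJLMO}}]\label{thm:source}
Under \textbf{A}\ref{ass:mixing}, there are constants $\mathsf c_t^{\mathit{bias}}$, $\mathsf c_t^{\mathit{mse}}$ and $\mathsf c_t^{\mathit{cov}}$ such that, for all $N>(1+5t\rho^2/2)\vee2t(1+\rho^2)$, all $M\ge1$, all initial laws $\nu$ and all $1\le k_0<k$,
\begin{align*}
\big|\E_\nu[\Pi_{(k_0,k),N}(h_t)]-\eta h_t\big|
&\le\frac{\mathsf c_t^{\mathit{bias}}\,\kappa^{k_0}H}{(k-k_0)(1-\kappa)N},\\
\E_\nu\big[(\Pi_{(k_0,k),N}(h_t)-\eta h_t)^2\big]
&\le\frac{H^2}{N(k-k_0)}\Big(\mathsf c_t^{\mathit{mse}}+\frac{2\mathsf c_t^{\mathit{cov}}}{N^{1/2}(1-\kappa)}\Big).
\end{align*}
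\end{theorem}

We prove the following stronger statement.

\begin{theorem}\label{thm:main}
Assume \textbf{A}\ref{ass:mixing}, let $N>2t\rho$, and put $\delta\coloneqq2t\rho/N$. For all $M\ge1$, all initial laws $\nu$ and all $0\le k_0<k$,
\begin{align}
\big|\E_\nu[\Pi_{(k_0,k),N}(h_t)]-\eta h_t\big|
&\le\frac{\osc(h_t)}{k-k_0}\,\frac{\delta^{k_0+1}}{1-\delta},\label{eq:bias}\\
\E_\nu\big[(\Pi_{(k_0,k),N}(h_t)-\eta h_t)^2\big]
&\le\frac{\osc(h_t)^2}{k-k_0}\Big(3\delta+\frac{2\sqrt3\,\delta^{3/2}}{1-\delta}\Big).\label{eq:mse}
\end{align}
In particular, Theorem~\ref{thm:source} holds with $\mathsf c_t^{\mathit{bias}}=4t\rho$, $\mathsf c_t^{\mathit{mse}}=64t\rho$ and any $\mathsf c_t^{\mathit{cov}}\ge0$.
\end{theorem}

\begin{remark}
In \cite[Theorem~1]{CJLMO}, the first threshold on $N$ is printed as $1+5\rho^2/2$, and $\kappa$ is said to lie in $(0,1)$. The inequality $\kappa<1$, without which the bias bound is meaningless, is equivalent to $N>1+5t\rho^2/2$. We have therefore restored the factor $t$, in agreement with \cite[Theorem~6]{CJLMO}. Theorem~\ref{thm:main} covers every $N$ allowed by either reading.
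\end{remark}

\section{Conclusion}\label{sec:conclusion}

The bias and MSE bounds for the {\PPG} are the cases $p=1$ and $p=2$ of the minorisation \eqref{eq:intro}. The authors of \cite{CJLMO} expected a linear dependence of their constants on $t$. Theorem~\ref{thm:main} gives this for the roll-out estimator when $\sup_t\rho_t<\infty$. We have not revisited their application of these bounds to stochastic approximation.

Like the original theorem, our bounds are uniform in $M\ge1$. They therefore do not reflect the additional stability in $t$ that {\PARIS} gains from $M\ge2$ \cite{OW,DC}. Nor do they capture the fast mixing of backward sampling when $N$ is fixed and $t$ is large \cite{KLSV}.

\appendix

\section{Proofs}\label{sec:proofs}

Assumption \textbf{A}\ref{ass:mixing} is in force throughout.

\subsection{The {\PARIS} estimator as a random measure}

For $j\in\I$, define
\[
B(j)\coloneqq\frac1N\prod_{s=0}^{t-1}\Lambda_s(j_{s+1},j_s),\qquad
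\hat B(j)\coloneqq\frac1N\prod_{s=0}^{t-1}\hat\Lambda_s(j_{s+1},j_s).
\]
These are the laws of two Markov chains on $[N]$ that start uniformly at time $t$ and run backwards. Hence $\hat\eta\coloneqq\sum_{j\in\I}\hat B(j)\,\delta_{\xi^j}$ is a random probability measure on $\X$. We record three facts about it.

First, by induction in \eqref{eq:paris}, $\beta_s^a$ is the mean of $h_s$ along the $\hat\Lambda$-chain started from $a$ at time $s$. Thus
\begin{equation}\label{eq:measure}
\frac1N\sum_{a=1}^N\beta_t^a=\hat\eta h_t.
\end{equation}
Second, given $\xi$, the rows $\hat\Lambda_s(a,\cdot)$ are independent with means $\Lambda_s(a,\cdot)$. Disjoint index paths use different rows, so
\begin{equation}\label{eq:factor}
\E_z\big[\hat B(j^1)\cdots\hat B(j^p)\mid\xi\big]=B(j^1)\cdots B(j^p)
\quad\text{if $j^1,\dots,j^p$ are pairwise disjoint.}
\end{equation}
Third, the index path $I$ in step~3 equals $j$ exactly when $I_t=j_t$ and $J_s^{j_{s+1},1}=j_s$ for all $s<t$. Given $\xi$, this event has probability $B(j)$. Together with \eqref{eq:factor} for $p=1$, this shows that, for bounded $f$,
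\begin{equation}\label{eq:K}
Kf(z)=\E_z\Big[\sum_{j\in\I}B(j)f(\xi^j)\Big]=\E_z[\hat\eta f].
\end{equation}

\subsection{Proof of Theorems~\ref{thm:source} and~\ref{thm:main}}

The only further ingredient is the next proposition, proved in Section~\ref{sec:intermediate}.

\begin{proposition}\label{prop:key}
The kernel $K$ leaves $\eta$ invariant. Moreover, for all $z\in\X$, $1\le p<N$ and $F:\X^p\to[0,\infty)$ bounded,
\begin{equation}\label{eq:minor}
\E_z[\hat\eta^{\otimes p}F]\ge\Big(1-\frac{p(p+1)t\rho}{N}\Big)\,\eta^{\otimes p}F.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:source} and~\ref{thm:main}]
Let $f\coloneqq h_t-\eta h_t$ and $\omega\coloneqq\osc(h_t)$, so that $\eta f=0$ and $\|f\|_\infty\le\omega$. Since $N>2t\rho\ge2$, we may use \eqref{eq:minor} with $p=1$ and $p=2$.

By \eqref{eq:K} and the case $p=1$, the measure $K(z,\cdot)-(1-\delta)\eta$ is nonnegative with mass $\delta$. So if $u$ is bounded and $\eta u=0$, then $\|Ku\|_\infty\le\delta\|u\|_\infty$, and $\eta Ku=0$ by invariance. Iterating,
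\begin{equation}\label{eq:first}
\|K^rf\|_\infty\le\delta^r\omega,\qquad r\ge1.
\end{equation}
By the case $p=2$, the measure $\E_z[\hat\eta^{\otimes2}]-(1-3\delta)\eta^{\otimes2}$ is nonnegative with mass $3\delta$. Integrating $(x,y)\mapsto f(x)f(y)$ against it gives
\begin{equation}\label{eq:second}
\E_z[(\hat\eta f)^2]\le3\delta\omega^2,\qquad z\in\X.
\end{equation}

Let $e_\ell$ be the value of $\hat\eta f$ at iteration $\ell$. By \eqref{eq:measure}, the error of the roll-out estimator is the average of $e_{k_0+1},\dots,e_k$. Let $\mathcal F_\ell$ be generated by $\zeta[0]$ and the first $\ell$ iterations. By \eqref{eq:K} and the Markov property, $\E_\nu[e_{\ell+r}\mid\mathcal F_\ell]=K^rf(\zeta[\ell])$ for $\ell\ge0$ and $r\ge1$. Hence \eqref{eq:first} and \eqref{eq:second} give, for $\ell,r\ge1$,
\[
|\E_\nu[e_\ell]|\le\delta^\ell\omega,\qquad
\E_\nu[e_\ell^2]\le3\delta\omega^2,\qquad
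|\E_\nu[e_\ell e_{\ell+r}]|\le\delta^r\omega\,\E_\nu|e_\ell|\le\sqrt{3\delta}\,\delta^r\omega^2.
\]
Summing the geometric series proves \eqref{eq:bias} and \eqref{eq:mse}.

It remains to compare constants. Take $N$ as in Theorem~\ref{thm:source}, so that $\kappa<1$. From $N>2t(1+\rho^2)$ we get $\delta<1/2$ and $4t(1+2\rho^2)<4N$. Therefore
\[
\kappa=\frac{1+4t+21t\rho^2/2}{N+4t(1+2\rho^2)}\ge\frac{10t\rho^2}{5N}\ge\delta.
\]
As $\omega\le2H$, the bound \eqref{eq:bias} gives $\mathsf c_t^{\mathit{bias}}=4t\rho$. As $\delta<1/2$, the bracket in \eqref{eq:mse} is at most $(3+2\sqrt6)\delta\le8\delta$. The MSE is thus at most $64t\rho H^2/(N(k-k_0))$.
\end{proof}

\subsection{Proofs of intermediate results}\label{sec:intermediate}

A \emph{configuration} $C$ is a possibly empty list of pairs $(i,x)\in\I\times\X$ whose index paths are pairwise disjoint. Let $\prob^C$ be the law of the cloud when each of these $i$ is frozen at the corresponding $x$, and let $\E^C$ be its expectation. Thus $\prob^\emptyset$ describes the ordinary particle filter, and the cloud of a {\PPG} iteration with input $z$ has law $|\I|^{-1}\sum_{i\in\I}\prob^{(i,z)}$. Define the normalised likelihood estimate
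\[
L\coloneqq\frac1Z\prod_{s=0}^{t-1}\mu_sg_s>0.
\]
The first lemma says that weighting by $LB(j)$ amounts to freezing $j$ at a draw from $\eta$.

\begin{lemma}\label{lem:freeze}
Let $j\in\I$ be disjoint from all the index paths of a configuration $C$. For every nonnegative function $\Psi$ of the cloud,
\[
\E^C[L\,B(j)\,\Psi]=\frac1{|\I|}\int\eta(\rmd x)\,\E^{C,(j,x)}[\Psi].
\]
\end{lemma}

\begin{proof}
Let $P_s^a$ be the prescribed Dirac mass if $C$ freezes $\xi_s^a$, and let $P_s^a\coloneqq\Phi_s$ otherwise. No particle along $j$ is frozen, so
\begin{equation}\label{eq:law}
\prob^C(\rmd\xi)=\Big\{\eta_0(\rmd\xi_0^{j_0})\prod_{s=0}^{t-1}\Phi_{s+1}(\rmd\xi_{s+1}^{j_{s+1}})\Big\}
\Big\{\prod_{s=0}^t\prod_{a\ne j_s}P_s^a(\rmd\xi_s^a)\Big\}.
\end{equation}
The $\lambda_{s+1}$-density of $\Phi_{s+1}$ is $\varphi_{s+1}(y)\coloneqq\sum_cq_s(\xi_s^c,y)/(N\mu_sg_s)>0$. By the definitions of $L$, $B$ and $\Lambda_s$,
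\[
L\,B(j)=\frac1{|\I|Z}\prod_{s=0}^{t-1}\frac{q_s(\xi_s^{j_s},\xi_{s+1}^{j_{s+1}})}{\varphi_{s+1}(\xi_{s+1}^{j_{s+1}})}.
\]
Multiply \eqref{eq:law} by this expression. The densities $\varphi_{s+1}$ cancel, and the first brace becomes $|\I|^{-1}\eta(\rmd\xi^j)$. This factor involves no other particle, so by Tonelli's theorem we may integrate over $\xi^j$ last. For fixed $\xi^j=x$, the second brace is the law of the other particles under $\prob^{C,(j,x)}$.
\end{proof}

\begin{lemma}\label{lem:L}
If $C$ consists of $r$ pairs, then $\E^C[L]\le(1+r(\rho-1)/N)^t$.
\end{lemma}

\begin{proof}
Put $\psi_t\coloneqq1$ and $\psi_s\coloneqq Q_s\psi_{s+1}$ for $s<t$. These functions are positive and bounded. We have $\Phi_0\psi_0=Z$, $\Phi_t\psi_t=1$ and $\mu_sg_s=\mu_s\psi_s/\Phi_{s+1}\psi_{s+1}$, whence
\[
L=\prod_{s=0}^{t-1}\frac{\mu_s\psi_s}{\Phi_s\psi_s}.
\]
Since $q_s(x,\cdot)\le\rho\,q_s(x',\cdot)$, we have $\psi_s(x)\le\rho\,\psi_s(x')$ for all $x,x'$, and so $\psi_s\le\rho\,\Phi_s\psi_s$. Condition on the generations before $s$, which determine $\Phi_s$. In generation $s$, $r$ particles are frozen and the other $N-r$ have law $\Phi_s$. The $s$-th factor therefore has conditional mean at most $(r\rho+N-r)/N$. The tower property completes the proof.
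\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Invariance.} Summing Lemma~\ref{lem:freeze} over $j$, with $C=\emptyset$, gives $\int\eta(\rmd z)\,\E_z[\Psi]=\E^\emptyset[L\Psi]$. Take $\Psi=\sum_jB(j)f(\xi^j)$ with $f\ge0$ bounded. By \eqref{eq:K} and Lemma~\ref{lem:freeze} again,
\[
\eta Kf=\sum_{j\in\I}\E^\emptyset[L\,B(j)f(\xi^j)]=\eta f.
\]

\emph{Minorisation.} Let $D$ be the set of pairwise disjoint tuples $(i,j^1,\dots,j^p)\in\I^{p+1}$. Expand $\hat\eta^{\otimes p}F$ as a sum over $j^1,\dots,j^p$, and average over the frozen index path $i$. All terms are nonnegative, so we may discard the tuples outside $D$. Then \eqref{eq:factor} gives
\begin{align*}
\E_z[\hat\eta^{\otimes p}F]
&\ge\frac1{|\I|}\sum_D\E^{(i,z)}\Big[L^{-p}F(\xi^{j^1},\dots,\xi^{j^p})\prod_{u=1}^p\big(L\,B(j^u)\big)\Big]\\
&=\frac1{|\I|^{p+1}}\sum_D\int\eta(\rmd x^1)\cdots\eta(\rmd x^p)\,F(x^1,\dots,x^p)\,
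\E^{(i,z),(j^1,x^1),\dots,(j^p,x^p)}[L^{-p}],
\end{align*}
where the equality follows from $p$ applications of Lemma~\ref{lem:freeze}. By Jensen's inequality, $\E^C[L^{-p}]\ge(\E^C[L])^{-p}$, and Lemma~\ref{lem:L} applies with $r=p+1$. Counting one generation at a time gives $|D|/|\I|^{p+1}=\prod_{u=1}^p(1-u/N)^{t+1}$. Consequently,
\[
\E_z[\hat\eta^{\otimes p}F]\ge\prod_{u=1}^p\Big(1-\frac uN\Big)^{t+1}\cdot\Big(1+\frac{(p+1)(\rho-1)}N\Big)^{-pt}\,\eta^{\otimes p}F.
\]
Recall that $\prod_n(1-a_n)\ge1-\sum_na_n$ for $a_n\in[0,1]$, and that $1-(1+a)^{-1}\le a$ for $a\ge0$. The coefficient of $\eta^{\otimes p}F$ is therefore at least
\[
1-\frac{p(p+1)}N\Big(\frac{t+1}2+t(\rho-1)\Big)\ge1-\frac{p(p+1)t\rho}N,
\]
because $t\ge1$. This is \eqref{eq:minor}.
\end{proof}

\end{document}
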